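# The Number of Fixed Projections Needed for Highly Robust Estimation of Gaussian Dispersion Matrices

Claude

*Autonomous unpublished manuscript*

Componentwise estimators build a dispersion matrix from a few projections of the data, whereas global projection estimators use all of them. We determine how the attainable robustness depends on the number of projections. The model is a $p$-variate Gaussian distribution with a fraction $\varepsilon\le\varepsilon_0<1/2$ of arbitrary outlying cases. The estimator may be any functional of the distributions of $M$ univariate projections, in directions fixed in advance. For large $p$ and $M\ge p^C$, where $C$ depends only on $\varepsilon_0$, we prove that the minimax bias in operator norm over covariance matrices of norm at most one is of order
$$\min\{1,\ \varepsilon(1+p/\log^2M)\}.$$
Independent uniform directions attain this order. Thus $e^{\Theta(\sqrt p)}$ fixed projections are necessary and sufficient for a dimension-free bias of order $\varepsilon$, although a net of the sphere has $e^{\Theta(p)}$ points. The lower bound extends to projections on subspaces and covers every componentwise estimator. If only the median and the median absolute deviation (MAD) of each projection are kept, $e^{\Theta(p)}$ projections are needed, even when they are chosen sequentially. This gives a nearly linear lower bound in $p$ for the MAD-based orthogonalized Gnanadesikan–Kettenring estimator, with polynomially many iterations and no reweighting. The results concern asymptotic bias, not computing time.

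*AMS subject classifications:* 62H12; 62G35.

*Key words and phrases:* componentwise; Cramér–Wold theorem; maximum bias; projection; robustness; scale estimator.

## 1. INTRODUCTION

A covariance matrix is determined by the variances of finitely many linear combinations of the variables. Gnanadesikan and Kettenring (1972) turned this fact into a robust method by replacing each variance with a squared robust scale. Ma and Genton (2001) used the scale $Q_n$ of Rousseeuw and Croux (1993) and obtained a location-free componentwise estimator with highly robust entries. They compared it with global estimators, and observed that the projection estimators of that family were hard to compute beyond two dimensions.

The two approaches lie at the ends of a range. A componentwise estimator examines $p^2$ projections. Its entries have bias $O(\varepsilon)$, but these errors can accumulate in the eigenvalues. The estimators of Maronna, Stahel, and Yohai (1992) and Chen, Gao, and Ren (2018) examine every direction. The latter authors proved that the optimal bias in operator norm is then of order $\varepsilon$, whatever the dimension. The usual discretization of the sphere preserves this order with $e^{O(p)}$ directions. How many projections are really needed, and what can be achieved with fewer?

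We answer this question up to constant factors for fixed directions, when $p$ is large and $M$ exceeds a fixed power of $p$. The least possible bias is $\varepsilon(1+p/\log^2M)$, as long as this is below one. No polynomial number of projections improves on the order $\varepsilon p$ by more than a factor $\log^2p$. On the other hand, $e^{\sqrt p}$ random projections are as good as the whole distribution, although a typical direction has correlation only $O(p^{-1/4})$ with each of them. To achieve this, the estimator combines entire projected distributions. Their MADs alone are provably insufficient.

Section 2 defines the class of estimators and reviews related work. Section 3 constructs the new estimator, and Section 4 gives its bias and the matching lower bound. Comparisons are made in Section 5, and all proofs are in Section 7.

We write $|x|$ for the Euclidean norm and $\|A\|$ for the operator norm. Singular Gaussian distributions are allowed. The contamination neighborhood is
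$$\mathcal P_\varepsilon(\mu,\Sigma)=\{(1-\varepsilon)N(\mu,\Sigma)+\varepsilon H:\ H\text{ any distribution on }\mathbb R^p\}.$$
The maximum bias of a dispersion functional $T$ is
$$B(T,\varepsilon)=\sup\{\|T(P)-\Sigma\|:\ \mu\in\mathbb R^p,\ \|\Sigma\|\le1,\ P\in\mathcal P_\varepsilon(\mu,\Sigma)\}.$$
For a location functional we use $|T(P)-\mu|$ instead. The letters $c$ and $C$ denote positive constants that depend at most on $\varepsilon_0$ and may change from line to line.

## 2. ESTIMATORS BASED ON PROJECTIONS

Let $E_1,\dots,E_M$ be fixed subspaces of $\mathbb R^p$, with orthogonal projectors $\Pi_1,\dots,\Pi_M$, and let $X\sim P$. A functional is *based on these projections* if it depends on $P$ only through the $M$ separate distributions of $\Pi_1X,\dots,\Pi_MX$. We assume no continuity, equivariance, or computability.

With the $\binom p2$ coordinate planes, this class contains the estimator of Ma and Genton (2001), followed by any correction of the matrix to positive definiteness. It also contains the pairwise estimators of Loh and Tan (2018) and Raymaekers and Rousseeuw (2021). With lines, it contains projection estimators and matrix depth estimators computed over a fixed finite set of directions.

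The class does not contain methods that weight cases by a multivariate measure of outlyingness. Examples are the Stahel–Donoho and minimum covariance determinant estimators, and the algorithms of Lai, Rao, and Vempala (2016) and Diakonikolas *et al.* (2019). The orthogonalized estimator of Maronna and Zamar (2002) chooses its directions from the data and is treated separately in Section 5.2.

Several related questions have been studied. Klebanov and Rachev (1995) bounded the distance between distributions that share finitely many projections. Briend, Lugosi, and Oliveira (2023) showed that approximating Tukey's depth by random directions can require exponentially many of them. Virta (2018) showed that, under a continuity condition, only the standard deviation has squared values that always form a quadratic form over projections. We know of no earlier determination of the best bias attainable from $M$ projections.

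Our proofs use ideas from several sources.

- Minimum distance functionals and two-point bias bounds follow Donoho and Liu (1988) and He and Simpson (1993).
- Sampling an integral representation to obtain a sum of ridge functions is Maurey's method, as used by Barron (1993).
- The lower bound adapts Razborov's (2003) passage from a matrix of low rank to a polynomial of low degree. Dimension counts for ridge functions appear in Maiorov (1999).
- Hiding a perturbation in a direction almost orthogonal to all queries, as in Section 5.2, is familiar from Diakonikolas, Kane, and Stewart (2017).

## 3. THE PROJECTION ESTIMATOR

### 3.1. *Definition*

Fix unit vectors $u_1,\dots,u_M$ that span $\mathbb R^p$. Let $W$ be the space of functions
$$f(x)=\sum_{i=1}^Mf_i(u_i\cdot x),\qquad f_i:\mathbb R\to\mathbb R\text{ bounded and continuous},$$
and put
$$d(P,Q)=\sup\Big\{\Big|\int f\,d(P-Q)\Big|:\ f\in W,\ \sup_x|f(x)|\le1\Big\}.\tag{1}$$
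The constraint is on the sum $f$. Its terms may be very large and cancel. The pseudometric $d$ depends only on the $M$ projected distributions. Since $W$ is translation invariant, $d$ is unchanged by a common translation and is not increased by a common convolution.

We define
$$(\hat\mu(P),\hat\Sigma(P))\in\arg\min_{\mu,\ \Sigma\succeq0}\ d\big(P,N(\mu,\Sigma)\big),\tag{2}$$
with ties resolved by any rule based on the projections.

The minimum exists whenever the infimum is below 2. Indeed, along a minimizing sequence $u_i\cdot\mu$ and $u_i^T\Sigma u_i$ stay bounded, since otherwise the $i$th Gaussian projection would leave every compact set and $d$ would tend to 2. Hence $(\mu,\Sigma)$ stays bounded, and $d(P,\cdot)$ is weakly lower semicontinuous. When the infimum is 2, take any fixed value.

The matrix $\hat\Sigma$ is positive semidefinite by construction, and its definition does not involve $\varepsilon$.

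### 3.2. *Recovery of the Characteristic Function*

The Gnanadesikan–Kettenring identity expresses a quadratic form through finitely many projections. The next result does the same, approximately, for a plane wave in an arbitrary direction. The approximation is bounded on all of $\mathbb R^p$, which is what limits the effect of outliers.

**Proposition 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $p\ge3$ and $M\ge p^{C_0}$, and let $u_1,\dots,u_M$ be independent and uniform on the unit sphere. With probability at least $1-1/M$, they span $\mathbb R^p$ and the following holds for every integer $\ell$ with $\log p\le\ell\le\min\{p,c_0\log M\}$.*

*There is a function $\chi:\mathbb R^p\to[0,1]$ with $\chi(x)\ge1-e^{-\ell}$ for $|x|\le1$ and $\chi(x)\le e^{-\ell}$ for $|x|\ge3$, such that for all $R>0$ and $|\xi|\le\ell/R$ some $f_\xi\in W+iW$ satisfies*
$$\sup_{x\in\mathbb R^p}\big|f_\xi(x)-e^{i\xi\cdot x}\chi(x/R)\big|\le e^{-\ell}.\tag{3}$$

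Gaussian data with $\|\Sigma\|\le1$ lie mostly within a radius $R$ of order $\sqrt p$ of their center. The projections therefore reveal the characteristic function up to frequency about $\log M/\sqrt p$. This frequency is of order one when $\log M$ is of order $\sqrt p$.

## 4. PROPERTIES OF THE ESTIMATOR

### 4.1. *Maximum Bias*

**Theorem 1.** *Fix $\varepsilon_0<1/2$. There is $C=C(\varepsilon_0)$ such that the following holds for $p\ge C$ and $M\ge p^C$. If the directions are independent and uniform on the sphere, then with probability at least $1-1/M$,*
$$\|\hat\Sigma(P)-\Sigma\|\le C\varepsilon\Big(\|\Sigma\|+\frac{\operatorname{tr}\Sigma}{\log^2M}\Big),\qquad |\hat\mu(P)-\mu|\le C\varepsilon\Big(\|\Sigma\|+\frac{\operatorname{tr}\Sigma}{\log^2M}\Big)^{1/2},\tag{4}$$
*simultaneously for all $\mu$, $\Sigma$, $\varepsilon\le\varepsilon_0$, and $P$ with $d(P,N(\mu,\Sigma))\le2\varepsilon$. This includes every $P\in\mathcal P_\varepsilon(\mu,\Sigma)$.*

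The contamination may depend on the directions. No bound on $\mu$ or on the condition number of $\Sigma$ is required. By Weyl's inequality, the first bound in (4) also holds for each eigenvalue.

For a sample of size $n$, one can apply (2) to the empirical distribution convolved with $N(0,h_n^2I)$, where $h_n\to0$ and $nh_n^p\to\infty$. This uses only the $M$ projected samples. If $\Sigma$ is nonsingular, the smoothed distribution of the clean sample converges almost surely in total variation (Devroye, 1983). Hence, when a fraction $\varepsilon<\varepsilon_0$ of the cases is replaced arbitrarily, (4) bounds the upper limits of the errors as $n\to\infty$.

### 4.2. *Lower Bound*

Call two Gaussian distributions *$\varepsilon$-confusable* if their contamination neighborhoods contain two distributions with identical projections on each of $E_1,\dots,E_M$. A functional based on these projections takes the same value at both distributions. At one of them, its error is at least half the distance between the parameters.

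**Theorem 2.** *Let $p\ge32$ and $0<\varepsilon<1/2$. Let $E_1,\dots,E_M$ be any subspaces of dimension at most $k$, and put $m=k+\lceil\log_2M\rceil+3$. There is a vector $v$ with $p/2\le|v|^2\le3p/2$ such that $N(0,2I)$ is $\varepsilon$-confusable with*
$$N\big(0,\,2I+t(vv^T-I)\big)\quad\text{for each }0\le t\le\frac{\varepsilon}{8m^2},\qquad\text{and with}\qquad N\Big(\frac{\varepsilon v}{8m},\,2I\Big).$$
*Consequently, every dispersion functional based on these projections satisfies*
$$B(T,\varepsilon)\ge\frac1{32}\min\Big\{1,\frac{\varepsilon p}{8m^2}\Big\}.\tag{5}$$

Thus outliers can fabricate or conceal a principal component of size about $\varepsilon p/(k+\log M)^2$. The projections agree exactly, so a larger sample does not remove this bias.

### 4.3. *Minimax Bias*

**Corollary 1.** *Let $\varepsilon\le\varepsilon_0<1/2$, $p\ge C$, and $M\ge p^C$, with $C=C(\varepsilon_0)$. Take the infimum over all sets of $M$ fixed directions and all functionals based on the corresponding univariate projections. Then, up to factors depending only on $\varepsilon_0$,*
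$$\inf B(T,\varepsilon)\asymp\min\Big\{1,\ \varepsilon\Big(1+\frac p{\log^2M}\Big)\Big\}\tag{6}$$
*for dispersion, and $\inf B(T,\varepsilon)\asymp\varepsilon(1+\sqrt p/\log M)$ for location.*

In particular, $M=\lceil e^{\sqrt p}\rceil$ gives a bias of order $\varepsilon$. Conversely, if $B(T,\varepsilon)\le K\varepsilon<1/32$ for a dispersion functional, then (5) forces $m\ge\sqrt{p/(256K)}$.

## 5. COMPARISONS

### 5.1. *Comparison with the Componentwise $Q_n$ Estimator*

Let $\varepsilon\le1/10$ and $P\in\mathcal P_\varepsilon(\mu,\Sigma)$. The difference of two independent copies of any projection is a Gaussian variable contaminated with probability at most $2\varepsilon<1/4$. The lower quartile of its absolute value, and hence the functional underlying $Q_n$, has relative error $O(\varepsilon)$.

The Gnanadesikan–Kettenring identity holds for any standardizing constants. It follows that the $(i,j)$ entry of the Ma–Genton functional $\Sigma_Q$ has error $O(\varepsilon\sqrt{\Sigma_{ii}\Sigma_{jj}})$. Therefore $\|\Sigma_Q-\Sigma\|\le C\varepsilon\operatorname{tr}\Sigma$, and $B(\Sigma_Q,\varepsilon)\le C\varepsilon p$.

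Theorem 2 gives the lower bound $c\min\{1,\varepsilon p/\log^2p\}$ for every componentwise estimator. The same bound holds for any polynomial number of fixed projections of dimension $O(\log p)$, with $c$ depending on the exponent and the implied constant. So for $\varepsilon p\le1$, the $Q_n$ estimator is within a factor $O(\log^2p)$ of the best method in this much larger class. All these methods have a bias that grows almost linearly with the dimension, until it reaches the size of the matrix itself.

### 5.2. *Comparison with MAD and Orthogonalized Estimators*

We now let the directions depend on the data, but retain less from each projection. A *sequential MAD functional with $M$ steps* chooses unit vectors $u_1,\dots,u_M$ one after another. At step $i$ it receives the median and the MAD of $u_i\cdot X$. Each direction, and the final estimate, may be any function of the values already received.

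**Theorem 3.** *For $p\ge2$ and $0<\varepsilon<1/2$, every sequential MAD functional with $M$ steps satisfies*
$$B(T,\varepsilon)\ge\frac12\min\Big\{1,\frac{\varepsilon p}{2\log(4M)}\Big\}.\tag{7}$$

A dimension-free bias of order $\varepsilon$ therefore needs $M\ge e^{cp}$. This order suffices, since one can fit a matrix to the squared normalized MADs on a $1/4$-net of the sphere, which has at most $9^p$ points. Using entire projected distributions thus lowers the required number of projections from $e^{\Theta(p)}$ to $e^{\Theta(\sqrt p)}$.

The orthogonalized Gnanadesikan–Kettenring estimator of Maronna and Zamar (2002) recomputes the componentwise matrix in successive eigenvector bases. With the MAD as scale, $r$ iterations, and no final reweighting, it is a sequential MAD functional with at most $(r+1)p^2$ steps. This is true for any rule for choosing eigenvectors. By (7), its maximum bias is at least
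$$\frac12\min\Big\{1,\frac{\varepsilon p}{2\log\{4(r+1)p^2\}}\Big\}.$$

## 6. CONCLUSION

Between componentwise and global estimation, the least bias attainable from $M$ fixed projections is given by (6), for large $p$ and $M\ge p^C$. The transition to dimension-free robustness takes place when $\log M$ is of order $\sqrt p$, and random directions are optimal up to constants.

Three questions remain open. We have not given an efficient algorithm for (2). Theorem 2 does not cover directions chosen sequentially from entire projected distributions. Finally, Theorem 3 uses the particular form of the MAD, and we have not proved it for $Q_n$.

## 7. PROOFS

We use the following standard facts. If $U$ is uniform on the sphere and $|v|=1$, then
$$\Pr(|U\cdot v|>a)\le2e^{-pa^2/2}.\tag{8}$$
If $X\sim N(\mu,\Sigma)$, then Gaussian concentration (Boucheron, Lugosi, and Massart, 2013) gives
$$\operatorname{Var}|X|\le\|\Sigma\|,\qquad \Pr\Big(|X-\mu|>2\sqrt{\operatorname{tr}\Sigma+\ell\|\Sigma\|}\Big)\le e^{-\ell}.\tag{9}$$
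For $Z\sim N(0,I)$ and $\lambda\ge0$, it also gives $\mathrm Ee^{\lambda|Z|}\le e^{\lambda\sqrt p+\lambda^2/2}$.

### 7.1. *Proof of Proposition 1*

*Step 1: the directions.* Let $\pi$ be the uniform distribution on the sphere and $\pi_M$ the empirical distribution of the $u_i$. Consider all sets
$$S=\{u:\ u\cdot v\in J_1,\ u\cdot w\in J_2\},$$
where $v,w\in\mathbb R^p$ and $J_1,J_2$ are intervals. These are intersections of four halfspaces, so they cut out at most $(M+1)^{4(p+1)}$ subsets of any $M$ points. By the Vapnik–Chervonenkis inequality (Devroye, Györfi, and Lugosi, 1996, Theorem 12.5),
$$\sup_S|\pi_M(S)-\pi(S)|\le M^{-1/4}\tag{10}$$
fails with probability at most $8(M+1)^{4(p+1)}e^{-\sqrt M/32}$. This is at most $1/M$ when $C_0$ is large.

Assume (10) from now on. It implies that the $u_i$ do not lie in a hyperplane. Since $W$ is dilation invariant, we may take $R=1$.

*Step 2: the cutoff.* Put $y=e^{-|x|^2/4}$ and
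$$\chi(x)=\Pr\{\mathrm{Bin}(8\ell,y)\ge4\ell\}.$$
We have $y\ge3/4$ for $|x|\le1$ and $y\le1/4$ for $|x|\ge3$. Hoeffding's inequality gives the two stated bounds on $\chi$. Expanding in powers of $y$ gives
$$\chi(x)=\sum_{j=4\ell}^{8\ell}\gamma_je^{-j|x|^2/4},\qquad\sum_j|\gamma_j|\le3^{8\ell}.\tag{11}$$

*Step 3: one term of the expansion.* Fix $j$ in this range and $|\xi|\le\ell$. Put $s=\sqrt{j/2}$ and write $\xi=bsv$ with $|v|=1$ and $b\ge0$. Since $s^2\ge2\ell$, we have $b\le\sqrt\ell$.

Write a standard Gaussian vector as $Z=\rho U$, with $\rho=|Z|$ independent of $U\sim\pi$. Then
$$e^{i\xi\cdot x-s^2|x|^2/2}=\mathrm E\,e^{isZ\cdot x+bv\cdot Z-b^2/2}=\int G(u\cdot v,\,s\,u\cdot x)\,\pi(du),\tag{12}$$
where $G(a,t)=e^{-b^2/2}\,\mathrm Ee^{\rho(ba+it)}$.

Let $A=8\sqrt{\ell/p}$ and $\zeta=e^{-15\ell}$. By the Cauchy–Schwarz inequality and (8), the region $|u\cdot v|>A$ contributes to (12) at most
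$$e^{b^2/2}\big(2e^{-pA^2/2}\big)^{1/2}\le2\zeta,$$
uniformly in $x$.

For $|a|\le A$ we have $|ba|\le8\ell/\sqrt p$. Since $\ell\le p$, this gives $\mathrm Ee^{2|ba|\rho}\le e^{144\ell}$. The density of $\rho$ has logarithmic derivative $(p-1)/\rho-\rho$, so integration by parts yields
$$|tG(a,t)|\le\mathrm E\Big[\Big|ba+\frac{p-1}\rho-\rho\Big|\,e^{ba\rho}\Big].$$
Now use the Cauchy–Schwarz inequality, with $\mathrm E\rho^2=p$, $\mathrm E\rho^{-2}=1/(p-2)$, and $p\le e^\ell$. For an absolute constant $C_1$, we obtain
$$|G|,\ |\partial_aG|,\ |\partial_tG|,\ |tG|\ \le\ L:=e^{C_1\ell}\qquad(|a|\le A,\ t\in\mathbb R).$$

Put $G_0(a,t)=G(a,t)\mathbf 1\{|a|\le A\}$ for $|a|\le1$. It is at most $\zeta$ in modulus when $|t|>L/\zeta$. Divide the region $|a|\le\min\{A,1\}$, $|t|\le L/\zeta$ into at most $25(L/\zeta)^3$ rectangles with sides at most $\zeta/(2L)$. Then $G_0$ is uniformly within $\zeta$ of a function that is constant on each rectangle, zero elsewhere, and bounded by $L$. By (10), for every $x$,
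$$\Big|\int G_0(u\cdot v,\,s\,u\cdot x)\,(\pi_M-\pi)(du)\Big|\le2\zeta+25L(L/\zeta)^3M^{-1/4}\le3\zeta,$$
provided $\ell\le c_0\log M$ with $c_0$ small enough.

The function
$$x\mapsto\frac1M\sum_{i=1}^MG_0(u_i\cdot v,\,s\,u_i\cdot x)$$
belongs to $W+iW$. We have shown that it is uniformly within $5\zeta$ of the left side of (12).

*Step 4: summation.* Add these approximations with the coefficients in (11). The total error is at most $5\cdot3^{8\ell}e^{-15\ell}\le e^{-\ell}$. ∎

### 7.2. *Proof of Theorem 1*

Work on the event of Proposition 1, with $\ell=\min\{p,\lfloor c_0\log M\rfloor\}$. By taking the constant in the theorem large, we may assume that $\ell\ge5\log p$ and that $p$ exceeds any prescribed constant.

Translate so that $\mu=0$. Write $P_0=N(0,\Sigma)$, and let $Q_0=N(\mu',\Sigma')$ be the Gaussian distribution selected by (2). With $\eta=2-4\varepsilon_0$, the triangle inequality gives
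$$\delta:=d(P_0,Q_0)\le4\varepsilon\le2-\eta.$$
If $\Sigma=0$, then $\delta<2$ forces every projection of $Q_0$ on a $u_i$ to have an atom at zero, so $Q_0=P_0$. Assume $\Sigma\ne0$, and put
$$\alpha=\|\Sigma\|+\operatorname{tr}\Sigma/\ell^2,\qquad r^2=\operatorname{tr}\Sigma+\ell\|\Sigma\|.$$
Then $\ell\alpha\le r^2\le\ell^2\alpha$. Also $\alpha\le C(\|\Sigma\|+\operatorname{tr}\Sigma/\log^2M)$, because $\alpha\le2\|\Sigma\|$ when $\ell=p$. It therefore suffices to prove
$$\Delta:=\frac{\|\Sigma'-\Sigma\|}\alpha+\frac{|\mu'|}{\sqrt\alpha}\le C\delta.\tag{13}$$

*Step 1: rough bounds.* Put $R=2r$ and $c_1=\sqrt\eta/4$. Let $g$ be a finite convex combination of functions $\cos(\xi\cdot x)$ with $|\xi|\le c_1/\sqrt\alpha$, and suppose that $0\le g\le1$. These frequencies are at most $\ell/R$. By (3), the function $h(x)=g(x)\chi(x/R)$ is uniformly within $e^{-\ell}$ of some $f\in W$. Applying (1) to $f-1/2$ gives
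$$\mathrm E_{P_0}h-\mathrm E_{Q_0}h\le(\tfrac12+e^{-\ell})\delta+2e^{-\ell}\le1-\eta/2+4e^{-\ell}.$$
Moreover $\mathrm E_{P_0}g\ge1-c_1^2/2\ge1-\eta/8$, so (9) gives $\mathrm E_{P_0}h\ge1-\eta/8-2e^{-\ell}$. For $\ell$ large, it follows that
$$\mathrm E_{Q_0}\big[g(X)\chi(X/R)\big]\ge\eta/4.\tag{14}$$
We apply this inequality three times.

First, let $|v|=1$, $J=\lceil8/\eta\rceil$, and $\theta=c_1/(J\sqrt\alpha)$, and take
$$g(x)=\Big|\frac1J\sum_{j=1}^Je^{ij\theta v\cdot x}\Big|^2.$$
Then $\mathrm E_{Q_0}g\le1/J+e^{-\theta^2v^T\Sigma'v/2}$. By (14), $v^T\Sigma'v\le C\alpha$. Hence $\|\Sigma'\|\le C\alpha$.

Second, suppose that $|\mu'|\ge\pi\sqrt\alpha/c_1$. Take $\xi=\pi\mu'/|\mu'|^2$ and $g(x)=(1+\cos(\xi\cdot x))/2$. Then
$$\mathrm E_{Q_0}g=\tfrac12\big(1-e^{-\xi^T\Sigma'\xi/2}\big)\le\frac{\pi^2\|\Sigma'\|}{4|\mu'|^2}.$$
By (14), $|\mu'|\le C\sqrt\alpha$. This bound therefore holds in all cases.

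Third, take $g=1$. Then (14) gives $Q_0(|X|\le3R)\ge\eta/8$. The variance bound in (9) and Chebyshev's inequality give $\mathrm E_{Q_0}|X|\le3R+C\sqrt\alpha$. Hence $\operatorname{tr}\Sigma'\le\mathrm E_{Q_0}|X|^2\le Cr^2$.

*Step 2: the bound linear in $\delta$.* Convolve $P_0$ and $Q_0$ with $N(0,(\alpha/p)I)$. Call the results $P_1$ and $Q_1$, with densities $p_1$ and $q_1$. Then $d(P_1,Q_1)\le\delta$. By Step 1 and (9), each gives mass at most $e^{-\ell}$ to the outside of a centered ball of radius $R_1=Cr$.

Let $|\xi|\le c_2/\sqrt\alpha$, with $c_2$ so small that $|\xi|\le\ell/R_1$. Take $f_\xi$ from (3) with radius $R_1$, and put $w(x)=f_\xi(x)-e^{i\xi\cdot x}$. We have $|f_\xi|\le2$ and $|w|\le3$ everywhere, and $|w|\le2e^{-\ell}$ on the ball. Thus
$$\|w(\sqrt{p_1}+\sqrt{q_1})\|_2\le Ce^{-\ell/2}.$$

Put $D=\Sigma'-\Sigma$, and join the parameters of $P_1$ and $Q_1$ by a line segment indexed by $t\in[0,1]$. Every covariance matrix $\Gamma_t$ on it satisfies $\Gamma_t\succeq(\alpha/p)I$. The Fisher information for $t$ is therefore
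$$\mu'^T\Gamma_t^{-1}\mu'+\tfrac12\operatorname{tr}\big\{(\Gamma_t^{-1}D)^2\big\}\le p^3\Delta^2.$$
The derivative in $t$ of the square root of the density has $L^2$ norm equal to half the square root of this information. Hence $\|\sqrt{p_1}-\sqrt{q_1}\|_2\le p^{3/2}\Delta$. By the Cauchy–Schwarz inequality,
$$\Big|\int w\,d(P_1-Q_1)\Big|\le Cp^{3/2}e^{-\ell/2}\Delta\le C\Delta/p.$$
Also $|\int f_\xi\,d(P_1-Q_1)|\le2\delta$, as one sees by multiplying $f_\xi$ by a complex number of modulus one and taking the real part. The characteristic functions therefore satisfy
$$|\varphi_{P_1}(\xi)-\varphi_{Q_1}(\xi)|\le2\delta+C\Delta/p.\tag{15}$$

Their ratio is $\varphi_{Q_1}(\xi)/\varphi_{P_1}(\xi)=e^z$, with $z=i\xi\cdot\mu'-\xi^TD\xi/2$. By Step 1, we can decrease $c_2$ so that $|z|\le1/2$ and $|\varphi_{P_1}(\xi)|\ge1/2$. The left side of (15) is then at least $|z|/4$.

Take $|\xi|=c_2/\sqrt\alpha$, first along an eigenvector of $D$ whose eigenvalue has largest modulus, and then along $\mu'$. This gives $\Delta\le C\delta+C\Delta/p$. For large $p$, (13) follows. ∎

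### 7.3. *Proof of Theorem 2*

*Step 1: duality.* Let $\mathcal N\subset L^1(\mathbb R^p)$ consist of the real signed densities whose projections on all the $E_i$ are zero. Let $\mathcal F$ be the set of real $f\in L^\infty$ with $\|f\|_\infty\le1$ and $\int fg=0$ for all $g\in\mathcal N$. This set is symmetric and translation invariant.

We claim that Gaussian densities $\phi_0,\phi_1$ are $\varepsilon$-confusable if
$$\sup_{f\in\mathcal F}\int f(\phi_1-\phi_0)\le2\varepsilon.\tag{16}$$
By the Hahn–Banach theorem, the supremum is the $L^1$ distance from $\phi_1-\phi_0$ to $\mathcal N$. Hence some $g\in\phi_1-\phi_0+\mathcal N$ has $\|g\|_1<2\varepsilon/(1-\varepsilon)$.

Since $\int g=0$, its positive and negative parts $g^+,g^-$ have equal masses, less than $\varepsilon/(1-\varepsilon)$. The measures $\phi_0+g^+$ and $\phi_1+g^-$ have the same projections. Add a common positive measure to bring their masses to $1/(1-\varepsilon)$, and multiply both by $1-\varepsilon$. This proves the claim.

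*Step 2: a dimension count.* Let $Z\sim N(0,I)$. Let $\mathcal H_j$ be the span of the Hermite polynomials of total degree $j$, with the inner product of $L^2(N(0,I))$. Let $\mathcal R_j\subset\mathcal H_j$ be the span of those elements that depend on a single projection $\Pi_ix$. Then
$$\dim\mathcal R_j\le M\binom{j+k-1}j\le M2^{j+k}.$$
Conditional expectation given $\Pi_iZ$ maps $\mathcal H_j$ onto its subspace of functions of $\Pi_ix$. So if $h\in\mathcal H_j$ is orthogonal to $\mathcal R_j$, then $\mathrm E[h(Z)\mid\Pi_iZ]=0$ for every $i$. The product of $h$ and the standard Gaussian density then lies in $\mathcal N$. Consequently,
$$\mathrm E[f(Z)h(Z)]=0\qquad(f\in\mathcal F,\ h\in\mathcal H_j\ominus\mathcal R_j).\tag{17}$$

*Step 3: a Bernstein inequality for a random direction.* Define
$$S_1(v)=\sup_{f\in\mathcal F}\mathrm E[f(Z)\,v\cdot Z],\qquad S_2(v)=\sup_{f\in\mathcal F}\tfrac12\mathrm E\big[f(Z)\operatorname{tr}\{(vv^T-I)(ZZ^T-I)\}\big].$$
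Let $V\sim N(0,I)$ be independent of $Z$. We prove that
$$\mathrm ES_1(V)\le4m,\qquad\mathrm ES_2(V)\le4m^2.\tag{18}$$

Each objective depends on $f$ through finitely many numbers, so each supremum may be taken over a countable subset of $\mathcal F$. We can therefore choose a measurable family $f_v\in\mathcal F$ that attains either prescribed supremum to any given accuracy. For any such family, put
$$F(z)=\mathrm E\,f_V\big(zV+\sqrt{1-z^2}\,Z\big),\qquad-1<z<1.$$
Then $|F|\le1$. Mehler's formula gives $F(z)=\sum_{j\ge0}a_jz^j$, where
$$a_j=\sum_h\mathrm E[f_V(Z)h(V)h(Z)]$$
and $h$ runs through any orthonormal basis of $\mathcal H_j$. In particular, $a_1$ and $a_2$ are the expectations over $V$ of the objectives defining $S_1(V)$ and $S_2(V)$, evaluated at $f_V$.

Choose the basis to extend a basis of $\mathcal R_j$. By (17), only $\dim\mathcal R_j$ terms remain. The functions $h(V)h(Z)$ are orthonormal, so the inequalities of Cauchy–Schwarz and Bessel give $|a_j|\le(M2^{j+k})^{1/2}$. For $|z|\le1/2$, the choice of $m$ gives
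$$\sum_{j>m}|a_jz^j|\le\frac{(M2^k)^{1/2}\,2^{-(m+1)/2}}{1-2^{-1/2}}\le1.$$
Hence the polynomial $q(y)=\frac12\sum_{j\le m}a_j(y/2)^j$ is bounded by one on $[-1,1]$.

Apply Bernstein's inequality to the trigonometric polynomial $q(\sin\theta)$, whose degree is at most $m$. At $\theta=0$ it gives $|q'(0)|\le m$ and $|q''(0)|\le m^2$. Since $q'(0)=a_1/4$ and $q''(0)=a_2/4$, this proves (18).

*Step 4: choice of $v$.* The functions $S_1$ and $S_2$ are nonnegative. By the inequalities of Markov and Chebyshev, each of the events
$$S_1(V)>16m,\qquad S_2(V)>16m^2,\qquad\big||V|^2-p\big|>p/2$$
has probability at most $1/4$. Fix a value $v$ outside all three.

Put $D=vv^T-I$. For $0\le t\le1$, the distribution $N(0,2I+tD)$ is that of $Z+Y$, with $Y\sim N(0,I+tD)$ independent of $Z$. Differentiating with respect to the covariance matrix of the summand $Z$ gives
$$\frac d{dt}\int f\,dN(0,2I+tD)=\tfrac12\mathrm E\big[f(Z+Y)\operatorname{tr}\{D(ZZ^T-I)\}\big].$$
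For $f\in\mathcal F$, each translate $f(\cdot+Y)$ belongs to $\mathcal F$. The derivative is thus at most $S_2(v)\le16m^2$, and (16) holds for $t\le\varepsilon/(8m^2)$.

In the same way, $\frac d{dt}\int f\,dN(tv,2I)\le S_1(v)\le16m$. Hence (16) holds for the shift $\varepsilon v/(8m)$.

Finally, take $t=\min\{\varepsilon/(8m^2),1/p\}$. The matrices $2I$ and $2I+tD$ have norm at most 4, and their difference has norm at least $t(p/2-1)\ge tp/4$. Dividing the observations by 2 preserves confusability and divides both matrices by 4. Half of the resulting distance is at least $tp/32$, which is (5). ∎

### 7.4. *Proof of Corollary 1*

The upper bounds follow from Theorem 1 and $\operatorname{tr}\Sigma\le p$. For dispersion, use the constant functional 0 when it is better.

Theorem 2 with $k=1$ gives the lower bounds that involve $p$. For the remaining terms, let $e$ be a unit vector. By Pinsker's inequality, the density of $N(0,I/2)$ is within $L^1$ distance $2\varepsilon$ of those of $N(0,(I+\varepsilon ee^T)/2)$ and $N(\varepsilon e,I/2)$. By (16), both pairs are $\varepsilon$-confusable for any projections. This gives lower bounds $\varepsilon/4$ for dispersion and $\varepsilon/2$ for location. ∎

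### 7.5. *Proof of Theorem 3*

Let $P_*$ be the mixture of $N(0,I)$, with weight $1-\varepsilon$, and the point mass at zero. Every unit projection of $P_*$ has median zero. Its unnormalized MAD is the number $s>0$ defined by
$$(1-\varepsilon)(2\Phi(s)-1)+\varepsilon=\tfrac12,$$
where $\Phi$ is the standard Gaussian distribution function.

Run the procedure on $P_*$, and let $u_1,\dots,u_M$ be the directions that it chooses. Put
$$a_0^2=\frac{2\log(4M)}p,\qquad\lambda=\min\{1,\varepsilon/a_0^2\}.$$
By (8) and the union bound, there is a unit vector $v$ with $|u_i\cdot v|\le a_0$ for all $i$. For $0\le a\le a_0$, define
$$K(a)=\frac{2(1-\varepsilon)}\varepsilon\Big\{\Phi\Big(\frac s{\sqrt{1-\lambda a^2}}\Big)-\Phi(s)\Big\}.$$
This function is continuous and increasing, and $K(0)=0$.

Since $z\Phi'(z)\le1/4$, the derivative of $2\Phi(s/\sqrt{1-y})$ is at most $1/2$ for $0\le y\le1/2$. As $\lambda a_0^2\le\varepsilon<1/2$, we get $K(a_0)\le1/2$. There is consequently a symmetric random variable $Y$ with
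$$\Pr(a|Y|>s)=K(a)\qquad(0\le a\le a_0).$$
To construct it, give $s/|Y|$ the distribution function $K$ on $(0,a_0]$, and put the remaining mass at $Y=0$.

Let $H$ be the distribution of $Yv$, and put
$$P_v=(1-\varepsilon)N(0,I-\lambda vv^T)+\varepsilon H.$$
Let $u$ be a unit vector with $a=|u\cdot v|\le a_0$. Under $P_v$, the variable $u\cdot X$ is symmetric, and
$$P_v(|u\cdot X|\le s)=(1-\varepsilon)\Big\{2\Phi\Big(\frac s{\sqrt{1-\lambda a^2}}\Big)-1\Big\}+\varepsilon\{1-K(a)\}=\frac12.$$
Its Gaussian component has a positive density. Hence its median is zero and its MAD is $s$, both uniquely.

By induction on the steps, the procedure chooses the same directions and receives the same values at $P_v$ as at $P_*$. Thus $T(P_v)=T(P_*)$. The two underlying covariance matrices have norm at most one and differ by $\lambda$ in norm, which proves (7). ∎
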